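\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The sharp asymptotic minimax risk of sparse linear regression\\ under sequential design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under isotropic Gaussian design, the minimax squared error of $k$-sparse linear regression with $p$ features, $n$ observations and $\calN(0,\sigma^2)$ noise is asymptotic to $2\sigma^2k\log(p/k)/n$, provided $k/p\to0$ and $k\log(p/k)/n\to0$. We determine the minimax risk when each covariate vector may be chosen after seeing the earlier responses, subject to $\|x_i\|_2^2\le p$. If $k/p\to0$ and $k\log\log(p/k)/n\to0$, it is asymptotic to $\kappa\sigma^2k/n$, where
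\[
\kappa=\max_{s>0}\big(s^2+2s\sqrt{2/\pi}\big)\big(\Phi(-s)+\tfrac12e^{-s^2/2}\big)\approx1.212 .
\]
For nonnegative signals the constant is $2/e$. We also find the value of each round of feedback. If the data are collected in a fixed number $r\ge2$ of stages, $k/p\to0$ and $k\log(p/k)/n\to0$, then the minimax risk is asymptotic to $\sigma^2k/n$ times the $r$-fold iterated logarithm of $p/k$. All the results concern the expected loss, with no restriction on the sizes of the nonzero coefficients.
\end{abstract}

\section{Sparse linear regression and sequential design}

Suppose that we observe
\begin{equation}\label{model}
y_i=x_i^T\beta+z_i,\qquad i=1,\ldots,n,
\end{equation}
where $x_i\in\R^p$ and the errors $z_i$ are independent $\calN(0,\sigma^2)$ variables. The unknown vector $\beta$ belongs to one of the sets
\[
\Theta_k:=\{\beta\in\R^p:\|\beta\|_0\le k\},\qquad \Theta_k^+:=\Theta_k\cap[0,\infty)^p .
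\]
We take $k$ and $\sigma$ to be known. How well $\beta$ can be estimated depends on how the covariates are produced, and we distinguish three models.

\begin{itemize}
\item Random design: the $x_i$ are independent $\calN(0,I_p)$ vectors, independent of the errors. The minimax risk is $R_R(\Theta,\sigma):=\inf_{\hat\beta}\sup_{\beta\in\Theta}\E_\beta\|\hat\beta-\beta\|_2^2$.

\item Sequential design: the statistician has a random seed, independent of the errors, and chooses $x_i$ as a function of the seed and of $y_1,\ldots,y_{i-1}$. The only constraint is
\begin{equation}\label{budget}
\|x_i\|_2^2\le p,\qquad i=1,\ldots,n,
\end{equation}
which matches the mean squared length of a Gaussian covariate vector. The estimator is a function of the seed and the responses, and
\[
R_S(\Theta,\sigma):=\inf_{\text{design}}\ \inf_{\hat\beta}\ \sup_{\beta\in\Theta}\E_\beta\|\hat\beta-\beta\|_2^2 .
\]
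In compressed sensing this model is called adaptive sensing.

\item Design with $r$ stages: this is a sequential design with indices $0=n_0\le n_1\le\cdots\le n_r=n$ such that $n_i$ and the vectors $x_l$, $n_{i-1}<l\le n_i$, are functions of the seed and of $y_1,\ldots,y_{n_{i-1}}$. We write $R_S^{(r)}(\Theta,\sigma)$ for the minimax risk over such designs.
\end{itemize}

The first of these risks is known with its sharp constant. The purpose of this paper is to find the other two with the same precision.

\section{Existing approximations of the minimax risk}

\subsection{Designs chosen in advance}

For well-conditioned fixed or random designs and $n\gtrsim k\log(p/k)$, the minimax risk has order $\sigma^2k\log(p/k)/n$ \cite{RWY,Ver,BLT}. Cand\`es and Davenport \cite{CD} showed that no fixed design obeying \eqref{budget} improves on this order. The constant $2$ was identified for orthogonal designs in \cite{DJHS}, and for Gaussian designs, in probability, by Su and Cand\`es \cite{SC}. Guo, Ghosh, Weng and Maleki obtained it for the expected loss.

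\begin{theorem}[Theorem 5 in \cite{GGWM}]\label{thm:old}
If $k/p\to0$ and $k\log(p/k)/n\to0$, then
\[
R_R(\Theta_k,\sigma)=\frac{(2+o(1))\sigma^2k\log(p/k)}{n}.
\]
\end{theorem}

As \cite{GGWM} explains, a bound in probability need not give a bound on the risk. Since $\Theta_k$ is unbounded, a procedure that overlooks a large coefficient with some small fixed probability has infinite maximum risk. The same difficulty arises for sequential designs.

\subsection{Sequential designs}

The closest earlier result is due to Arias-Castro, Cand\`es and Davenport \cite{ACD}. They proved that $R_S(\Theta_k,\sigma)$ is at least a constant multiple of $\sigma^2k/n$. For a Bernoulli prior on nonnegative vectors with expected sparsity $k$, their lower bound on the Bayes risk is $(4/27)\sigma^2k/n$. In the regime of Theorem \ref{thm:old}, feedback can therefore gain at most a logarithmic factor.

Gains from feedback have been established for several related criteria. Haupt, Castro and Nowak \cite{HCN}, Malloy and Nowak \cite{MN1,MN2} and Castro \cite{Cas} study detection or support recovery when the nonzero coefficients exceed a given size. In particular, \cite{MN1} applies a sequential probability ratio test to each coordinate. Wei and Hero \cite{WH} analyze two-stage estimation under a Bernoulli--Gaussian prior. Indyk, Price and Woodruff \cite{IPW} showed that $O(k\log\log(p/k))$ adaptive measurements recover an approximately sparse vector with constant probability, and Price and Woodruff \cite{PW} showed that this order is necessary for that problem when $k$ is bounded. To our knowledge, the leading constants of $R_S$ and of $R_S^{(r)}$, $r\ge2$, have not been determined.

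\section{Main contribution}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define
\begin{equation}\label{kappa}
d(s):=s^2+2s\sqrt{2/\pi},\qquad f(s):=\Phi(-s)+\tfrac12e^{-s^2/2},\qquad \kappa:=\max_{s>0}d(s)f(s).
\end{equation}
The maximum is attained at a unique point $s_*\approx1.107$, and $\kappa\approx1.212$. Limits are taken along sequences of triples $(n,p,k)$, in which $k\ge1$ may be fixed or growing.

\begin{theorem}\label{thm:main}
Assume model \eqref{model} with the constraint \eqref{budget}. If $k/p\to0$ and $k\log\log(p/k)/n\to0$, then
\[
R_S(\Theta_k,\sigma)=\frac{(\kappa+o(1))\sigma^2k}{n},\qquad
R_S(\Theta_k^+,\sigma)=\frac{(2/e+o(1))\sigma^2k}{n}.
\]
Moreover, there are a sequential design and an estimator such that, uniformly over $\beta\in\Theta_k$,
\begin{equation}\label{oracle}
\E_\beta\|\hat\beta-\beta\|_2^2\le\sum_{j=1}^p\min\Big(\beta_j^2,\frac{\kappa\sigma^2}{n}\Big)+o\Big(\frac{\sigma^2k}{n}\Big).
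\end{equation}
The same holds over $\Theta_k^+$ with $2/e$ in place of $\kappa$. If in addition $k\log(p/k)/n\to0$, these procedures can be run with a number of arithmetic operations polynomial in $n$ and $p$.
\end{theorem}

The second theorem shows how the logarithm of Theorem \ref{thm:old} disappears as feedback is added. Put $\ell_1:=\log(p/k)$ and $\ell_{i+1}:=\log\ell_i$.

\begin{theorem}\label{thm:stages}
Assume model \eqref{model} with the constraint \eqref{budget}, and fix $r\ge2$. If $k/p\to0$ and $k\log(p/k)/n\to0$, then for both $\Theta=\Theta_k$ and $\Theta=\Theta_k^+$,
\[
R_S^{(r)}(\Theta,\sigma)=\frac{(1+o(1))\sigma^2k\,\ell_r}{n}.
\]
\end{theorem}

Theorem \ref{thm:main} covers the range $k\log\log(p/k)\ll n\ll k\log(p/k)$. There the sequential risk is $o(\sigma^2)$, while the minimax risk of every fixed design is much larger than $\sigma^2$ \cite{CD}. The constants may be compared with an oracle that knows the support and runs least squares on a Gaussian design, at risk $(1+o(1))\sigma^2k/n$. The best sequential procedure is about $21\%$ worse than this oracle on $\Theta_k$ and about $26\%$ better on $\Theta_k^+$. Inequality \eqref{oracle} has the form of the oracle inequality of Donoho and Johnstone \cite{DJ}, but without the factor $2\log p$.

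The proofs have to overcome the following obstacles.

\begin{itemize}
\item A lower bound must cover all sequential designs, including those that mix many coordinates. We reduce the problem to one coordinate, where it becomes a problem of optimal stopping. With unknown signs the likelihood ratio is a mixture, and the usual Kullback--Leibler bound is not sharp. We solve the stopping problem explicitly by a verification argument in the style of \cite{PS}. The optimal region is the inner wedge of the three-decision test of Sobel and Wald \cite{SW}.

\item The stopping rule is tuned to one signal size, but it must be minimax over all sizes. We prove that the rule and the size $|\beta_j|=\sigma\sqrt{d(s_*)/n}\approx1.729\,\sigma/\sqrt n$ form a saddle point of the scalar problem.

\item When $n\ll p$, the coordinates have to be tested in groups and then located within their groups. We use the doubly exponential shrinking of candidate sets introduced in \cite{IPW}. That method first isolates the large coordinates by hashing, which fails with positive probability however large they are. We develop a version that needs no isolation and controls the expected loss over all of $\Theta_k$.
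\end{itemize}

Iterated logarithms are known to govern the number of rounds needed to select the best of many coins \cite{AAAK}. The constant in Theorem \ref{thm:stages} is $1$ rather than $2$ because the first stage gives each group a uniformly distributed share of the observations. The same randomization appears in the game studied by Bell and Cover \cite{BC}.

\section{Roadmap of the proof of Theorem \ref{thm:main}}

By scaling we assume $\sigma=1$ from now on. We write $[p]=\{1,\ldots,p\}$, and $\beta_A$ for the vector that agrees with $\beta$ on $A$ and vanishes elsewhere. The letter $C$ denotes an absolute constant that may change from line to line, and $Z$ is a standard normal variable. A design that uses fewer than $n$ observations is completed with zero vectors.

\subsection{A stopping problem}

We treat the two parameter spaces together, using the following notation.
\[
\begin{array}{c|c|c|c|c}
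 & d & f & \text{region }\calW & \Lambda(w,t)\\ \hline
\text{signed case }(\Theta_k) & d(s_*) & f(s_*) & |w|\le(t-s_*^2)/2 & \cosh(w)e^{-t/2}\\
\text{nonnegative case }(\Theta_k^+) & 2 & 1/e & w\le t/2-1 & e^{w-t/2}
\end{array}
\]
In each case the constant claimed in Theorem \ref{thm:main} is the product $df$. We will see in \eqref{root} that $d\le4$.

Think of a coefficient as the drift of a Brownian motion, and discard it when the path enters $\calW$. The first proposition gives the time spent on a zero coefficient and the loss incurred on a nonzero one.

\begin{proposition}\label{prop:rule}
Let $(W_t)$ be a Brownian motion with drift $\theta$ and unit variance, started at $0$, and let $\tau:=\inf\{t\ge0:(W_t,t)\in\calW\}$. If $\theta=0$, then $\E\tau=d$. Moreover,
\[
\theta^2\,\Prob(\tau<\infty)\le f
\]
for all $\theta\in\R$ in the signed case, and for all $\theta\ge0$ in the nonnegative case.
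\end{proposition}

The second proposition will show that no other way of sampling does better.

\begin{proposition}\label{prop:value}
In each case there are a constant $\lambda>0$ and a function $V:\R\times[0,\infty)\to[0,\infty)$ such that, for all $w\in\R$ and $t,h\ge0$:
\begin{itemize}
\item[(i)] $V(w,t)\le\Lambda(w,t)$ and $V(w,t)\le C(1+|w|)$;
\item[(ii)] $\E V(w+\sqrt hZ,t+h)\ge V(w,t)-\lambda h$;
\item[(iii)] $V(0,0)=f+\lambda d$.
\end{itemize}
\end{proposition}

These propositions are proved in Sections \ref{pf:rule} and \ref{pf:value}.

\subsection{Proof of the lower bound}\label{sec:lower}

Fix a sequential design and an estimator with finite maximum risk $\rho k/n$, and fix $\mu>0$. By a \emph{sign} we mean a uniform element of $\{-1,1\}$ in the signed case, and the constant $1$ in the nonnegative case.

Let $\beta'$ have a uniformly random support of size $k-1$, with nonzero entries equal to $\mu/\sqrt n$ times independent signs. Let $J$ be uniform outside this support, and let $\varsigma$ be a further independent sign. Under $\Prob_0$ we run the procedure with parameter $\beta'$. Under $\Prob_1$ we run it with parameter $\beta'+\varsigma\mu e_J/\sqrt n$, where $e_J$ is the $J$th coordinate vector. Let $\calF_l$ be generated by the seed, $\beta'$, $J$ and $y_1,\ldots,y_l$, and set
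\[
W_l:=\frac1{\sqrt n}\sum_{i\le l}x_{iJ}(y_i-x_i^T\beta'),\qquad
T_l:=\frac1n\sum_{i\le l}x_{iJ}^2,\qquad \hat\theta:=\sqrt n\,\hat\beta_J .
\]

\begin{lemma}\label{lem:reduce}
The likelihood ratio $d\Prob_1/d\Prob_0$ on $\calF_l$ is $\Lambda_l:=\Lambda(\mu W_l,\mu^2T_l)$, and
\[
\E_0T_n\le\frac{p}{p-k+1},\qquad \E_0\hat\theta^2\le\frac{\rho k}{p-k+1},\qquad \E_1(\hat\theta-\varsigma\mu)^2\le\rho .
\]
\end{lemma}

\begin{proof}
The vector $x_i$ is $\calF_{i-1}$-measurable. Given $\varsigma$, the product of the ratios of the conditional densities of $y_1,\ldots,y_l$ is therefore $\exp(\varsigma\mu W_l-\mu^2T_l/2)$. Averaging over $\varsigma$ gives $\Lambda_l$.

Under $\Prob_0$ and given $\beta'$, the index $J$ is uniform on $p-k+1$ coordinates and is independent of the seed and the responses. The first inequality follows from $\sum_i\|x_i\|_2^2\le np$, and the second from the bound on the risk at $\beta'$.

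Under $\Prob_1$ and given the parameter, $J$ is uniform on its $k$ nonzero coordinates and is again independent of the seed and the responses. This gives the third inequality.
\end{proof}

To prove $\liminf\rho\ge df$, we may assume that $\rho$ stays bounded. Take $\mu=\sqrt d$, fix $\delta\in(0,\mu)$, and let $G:=\{|\hat\theta|\le\delta\}$. By Lemma \ref{lem:reduce}, $\E_0T_n\le1+o(1)$ and $\Prob_0(G^c)\to0$.

Under $\Prob_0$ and given $\calF_{l-1}$, the increment $W_l-W_{l-1}$ is centered normal with variance $T_l-T_{l-1}$. Hence $\E_0W_n^2=\E_0T_n$. Put $V_n:=V(\mu W_n,\mu^2T_n)$. Applying Proposition \ref{prop:value}(ii) to each observation, and then (iii), we get
\[
\E_0V_n\ge f+\lambda d-\lambda\mu^2\E_0T_n\ge f-o(1).
\]
By (i) and the Cauchy--Schwarz inequality, $\E_0(V_n\ind_{G^c})\to0$. Therefore
\[
\Prob_1(G)=\E_0(\Lambda_n\ind_G)\ge\E_0(V_n\ind_G)\ge f-o(1).
\]
The last inequality of Lemma \ref{lem:reduce} now yields $\rho\ge(\sqrt d-\delta)^2(f-o(1))$. Letting $\delta\to0$ proves the lower bound.

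\subsection{Proof of the upper bound}

We need a search procedure whose loss is proportional to the fraction of the coordinates being searched. Its constant is unimportant.

\begin{proposition}\label{prop:search}
There is an absolute constant $C$ with the following property. Let $p\ge16k$, let $a\in[2k,p]$ be an integer, and let $A\subseteq[p]$ have at most $a$ elements.
\begin{itemize}
\item[(i)] If $n'\ge Ck\log(p/k)$, there are a one-stage design with $n'$ observations and an estimator $\tilde\beta$, supported on at most $k$ elements of $A$, such that
\[
\sup_{\beta\in\Theta_k}\E_\beta\|\tilde\beta-\beta_A\|_2^2\le C\,\frac ap\cdot\frac{k\log(p/k)}{n'} .
\]
\item[(ii)] If $n'\ge Ck\log\log(p/k)$, there is a sequential design with $n'$ observations that selects a set $S\subseteq A$ with $|S|\le2k$ and
\[
\sup_{\beta\in\Theta_k}\E_\beta\|\beta_{A\setminus S}\|_2^2\le C\,\frac ap\cdot\frac k{n'} .
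\]
If $n'\ge Ck\log(p/k)$, this can be done with polynomially many arithmetic operations.
\end{itemize}
\end{proposition}

The proof is in Section \ref{pf:search}. Fix $\varepsilon\in(0,1/8)$ and set
\[
B:=\big\lceil\sqrt{k\min(n,p)}\,\big\rceil,\qquad b:=\lceil p/B\rceil,\qquad h:=\frac{Bd}{(1-4\varepsilon)n},\qquad H:=\frac{16}{\varepsilon^2}.
\]
Our assumptions imply $B/k\to\infty$, $Bb/p\to1$ and $h\to0$. The procedure has four steps.

\textbf{Step 1: preliminary search.} Apply Proposition \ref{prop:search}(ii) to $[p]$ with $\lfloor\varepsilon n\rfloor$ observations. It returns a set $S_1$ with
\begin{equation}\label{step1}
\E\|\beta_{S_1^c}\|_2^2\le\frac{Ck}{\varepsilon n}.
\end{equation}
This bound will make the rare failures of Step 2 harmless.

\textbf{Step 2: screening.} Using a uniformly random permutation, divide $[p]$ into $B$ groups of size at most $b$. Delete the elements of $S_1$ from the groups. To observe a group means to take as covariate vector $\sqrt{p/b}$ times its indicator, which obeys \eqref{budget}.

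Observe each group repeatedly, and let $W_{ih}$ be $\sqrt h$ times the sum of its first $i$ responses. Discard the group as soon as $(W_{ih},ih)\in\calW$. Retain it if this has not happened after $\lceil H/h\rceil$ observations. Let $A$ be the union of the retained groups. If the step is about to exceed $(1-3\varepsilon)n$ observations, abort it and put $A=\emptyset$.

Each retained group has used at least $H/h$ observations. Hence, for large $n$,
\[
|A|\le\frac{bnh}{H}\le\frac{8Bb}{H}\le\varepsilon^2p .
\]

\textbf{Step 3: search among the survivors.} Apply Proposition \ref{prop:search}(ii) to $A$, with $a=\lfloor\varepsilon^2p\rfloor$ and $\lfloor\varepsilon n\rfloor$ observations. It returns a set $S_3$ with
\begin{equation}\label{step3}
\E\|\beta_{A\setminus S_3}\|_2^2\le C\varepsilon k/n .
\end{equation}

\textbf{Step 4: estimation.} For each of the at most $4k$ indices $j\in S_1\cup S_3$, use the covariate vector $\sqrt p\,e_j$ a total of $\lfloor\varepsilon n/(4k)\rfloor$ times. Let $\hat\beta_j$ be the mean response divided by $\sqrt p$. Set all other coordinates of $\hat\beta$ to zero. The expected squared error on $S_1\cup S_3$ is at most
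\begin{equation}\label{step4}
\frac{Ck^2}{\varepsilon np}=o(k/n).
\end{equation}

At most $n$ observations have been used. It remains to bound the loss from the coordinates outside $S_1\cup A$. We condition on Step 1 and imagine that an infinite sequence of responses has been generated for every group. For a group whose coefficients sum to $v$, the sequence $(W_{ih})_i$ can be realized as a Brownian motion with drift $v\sqrt{p/(bh)}$, sampled at the multiples of $h$. A nonzero coordinate $j\notin S_1$ can be lost in three ways.

\emph{The step is aborted.} Consider a group with $v=0$. Let $\tau_h$ be the first multiple of $h$ at which its path lies in $\calW$. Almost surely, the path visits the interior of $\calW$ at times arbitrarily close to $\tau$, so $\limsup_{h\to0}\tau_h\le\tau$. The number $\nu$ of observations that the group requires satisfies $h\nu\le\min(\tau_h,H)+h$. Proposition \ref{prop:rule} and the reverse Fatou lemma give $\limsup\E(h\nu)\le d$.

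The groups are independent given the partition. Each has $h\nu\le H+h$, and at most $k=o(B)$ of them have $v\ne0$. By Chebyshev's inequality, the total number of observations required is at most
\[
\frac{B(d+o_{\Prob}(1))}{h}=(1-4\varepsilon+o_{\Prob}(1))\,n .
\]
The probability of aborting thus tends to zero, uniformly in $\beta$ and in the outcome of Step 1.

\emph{The coordinate shares its group with another nonzero coordinate.} This has probability at most $k(b-1)/(p-1)\le2k/B\to0$.

By \eqref{step1}, these two events together contribute $o(1)\,\E\|\beta_{S_1^c}\|_2^2=o(k/n)$ to the risk.

\emph{The coordinate is the only nonzero one in its group, and the group is discarded.} The drift is then $\beta_j\sqrt{p/(bh)}$, and discarding implies $\tau<\infty$. By Proposition \ref{prop:rule}, the expected loss is at most
\[
\min\Big(\beta_j^2,\frac{fbh}{p}\Big)=\min\Big(\beta_j^2,\ \frac{Bb}{p}\cdot\frac{df}{(1-4\varepsilon)n}\Big).
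\]

Adding these contributions to \eqref{step3} and \eqref{step4}, we obtain, uniformly over the parameter space,
\[
\E_\beta\|\hat\beta-\beta\|_2^2\le\sum_{j=1}^p\min\Big(\beta_j^2,\frac{df}n\Big)+(C\varepsilon+o(1))\frac kn .
\]
Letting $\varepsilon\to0$ sufficiently slowly proves \eqref{oracle}, its nonnegative version, and both upper bounds. Steps 2 and 4 only compute running sums, so the claim about computation follows from Proposition \ref{prop:search}(ii). This proves Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:stages}}

Since $\Theta_k^+\subseteq\Theta_k$, it suffices to prove the lower bound on $\Theta_k^+$ and the upper bound on $\Theta_k$.

\subsection{Proof of the lower bound}

We use the construction of Section \ref{sec:lower} in the nonnegative case. Under $\Prob_1$,
\[
\log\Lambda_l=\frac{\mu^2T_l}2+\frac{\mu}{\sqrt n}\sum_{i\le l}x_{iJ}z_i .
\]
Let $\nu\le n$ be a stopping time. On $\{T_\nu\le t\}$, the last term at $l=\nu$ equals $\mu n^{-1/2}\sum_i\ind\{i\le\nu,\,T_i\le t\}x_{iJ}z_i$. This is a sum of martingale differences with second moment at most $\mu^2t$. Hence
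\begin{equation}\label{cheb}
\Prob_1\big(T_\nu\le t,\ \log\Lambda_\nu>\mu^2t/2+x\big)\le\frac{\mu^2t}{x^2},\qquad t,x>0 .
\end{equation}

Suppose that, along some subsequence, there are $r$-stage procedures with $\rho\le\gamma\ell_r$ for a constant $\gamma>0$. We must show that $\gamma\ge1$. Fix $\delta\in(0,1/2)$ and $u>0$, and put
\[
\mu^2:=\frac{2(1-2\delta)\ell_r}{u},\qquad t_1:=u,\qquad t_i:=\ell_{r-i+1}^{\,1-\delta/2}\quad(2\le i\le r).
\]
Define the events
\[
D_i:=\{T_{n_i}\le t_i\},\qquad E_i:=\{\log\Lambda_{n_i}\le(1-\delta)\ell_{r-i+1}\},\qquad 1\le i\le r.
\]
For $i\ge2$ we have $\ell_r\le\log\ell_{r-i+1}$. Thus $\mu^2t_i/2\le(1-2\delta)\ell_{r-i+1}$ for every $1\le i\le r$ once $p/k$ is large, and \eqref{cheb} gives
\begin{equation}\label{chain1}
\Prob_1(D_i\cap E_i^c)\le\frac{2}{\delta^2\ell_{r-i+1}}\to0 .
\end{equation}
For $i<r$, the covariates of stage $i+1$ are chosen at the end of stage $i$, so $D_{i+1}\in\calF_{n_i}$. A change of measure on $\calF_{n_i}$ and Markov's inequality give
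\begin{equation}\label{chain2}
\Prob_1(E_i\cap D_{i+1}^c)\le\ell_{r-i}^{\,1-\delta}\,\Prob_0(D_{i+1}^c)\le\ell_{r-i}^{-\delta/2}\,\E_0T_n\to0 .
\end{equation}
In the same way, Lemma \ref{lem:reduce} gives
\begin{equation}\label{chain3}
\Prob_1\big(E_r\cap\{|\hat\theta|>1\}\big)\le(p/k)^{1-\delta}\frac{\rho k}{p-k+1}\to0 .
\end{equation}

Let $F$ be the distribution function of $T_{n_1}$. The first stage depends only on the seed, and $J$ is uniform on $[p]$ and independent of the seed. So $F$ does not depend on $\mu$, and its mean is at most $1$. Combining \eqref{chain1}--\eqref{chain3}, we get $\Prob_1(|\hat\theta|\le1)\ge F(u)-o(1)$. Lemma \ref{lem:reduce} then yields $\gamma\ell_r\ge(\mu-1)^2(F(u)-o(1))$. Since $\mu\to\infty$,
\[
\limsup F(u)\le\frac{\gamma u}{2(1-2\delta)}\qquad\text{for every }u>0 .
\]
By Fatou's lemma,
\[
1\ge\liminf\int_0^\infty(1-F(u))\,du\ge\int_0^\infty\Big(1-\frac{\gamma u}{2(1-2\delta)}\Big)_+du=\frac{1-2\delta}{\gamma}.
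\]
Letting $\delta\to0$ gives $\gamma\ge1$.

\begin{remark}
The gain from feedback depends on the freedom to give some columns of the design more energy than others. Suppose that a sequential design satisfies $\sum_ix_{ij}^2\le n$ for every $j$, so that $T_n\le1$, and suppose that $\rho\le2\ell_1$. Take $\mu^2=2(1-2\delta)\ell_1$. Then \eqref{cheb}, with $\nu=n$, $t=1$ and $x=\delta\ell_1$, and the change of measure in \eqref{chain3} show that $\Prob_1(|\hat\theta|\le1)\to1$. As $\delta$ is arbitrary, $\rho\ge(2-o(1))\ell_1$. Such designs cannot improve on Theorem \ref{thm:old}.
\end{remark}

\subsection{Proof of the upper bound}

Fix $\varepsilon\in(0,1/4)$. Constants hidden in $O(\cdot)$ may depend on $\varepsilon$ and $r$. Set
\[
B_0=B:=2\lceil k\ell_1\rceil,\qquad b:=\lceil p/B\rceil,\qquad B_i:=2\lceil B/\ell_{r-i}\rceil\quad(1\le i<r).
\]
Then $B/n\to0$ and $Bb/p\to1$. For large $p/k$ we also have $2k\le B_i\le B_{i-1}$ and $B_i\le4B/\ell_{r-i}$. Divide $[p]$ at random into $B$ groups of size at most $b$, and observe groups as in Step 2 above.

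\begin{itemize}
\item In stage $1$, apply Proposition \ref{prop:search}(i) to $[p]$ with $\lfloor\varepsilon n\rfloor$ observations, and let $S_0$ be the support of the resulting estimate. In the same stage, draw $Q$ uniformly from $\{1,\ldots,K\}$, where $K:=\lfloor2(1-2\varepsilon)n/B\rfloor-1$. Observe half of the groups $Q$ times each and the other half $K+1-Q$ times each. This takes $B(K+1)/2\le(1-2\varepsilon)n$ observations.
\item In stage $i$, for $2\le i<r$, observe each of the $B_{i-1}$ remaining groups $\lfloor\varepsilon n/(rB_{i-1})\rfloor$ times.
\item At the end of each stage $i<r$, give each remaining group a score: the sum of its responses in that stage, divided by the square root of their number. Keep the $B_i$ groups with the largest absolute scores.
\item In stage $r$, let $A$ be the union of $S_0$ and the remaining groups. Eventually $|A|\le k+B_{r-1}b\le5p/\ell_1$. Apply Proposition \ref{prop:search}(i) to $A$ with $\lfloor\varepsilon n/r\rfloor$ observations, and report the resulting estimate.
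\end{itemize}

At most $n$ observations are used, and the expected squared error on $A$ is $O(k/n)$. The set $S_0$ is independent of the partition, and $\E\|\beta_{S_0^c}\|_2^2=O(k\ell_1/n)$. A given coordinate shares its group with another nonzero coordinate with probability at most $2k/B\le1/\ell_1$. The expected loss from all such coordinates outside $A$ is therefore $O(k/n)$.

Now condition on the partition, and let $\beta_j$ be the only nonzero coefficient in its group. Suppose that the group is present in stage $i<r$ and is observed $\nu$ times there. The scores in that stage equal their means plus independent standard normal errors, and these errors are independent of $\nu$. Let $Z$ be the error for the group of $j$, and let $Z^*$ be the $(B_i/2)$th largest absolute error. At least $B_i-k\ge B_i/2$ of the kept groups have mean zero. So the group of $j$ can be discarded only if
\begin{equation}\label{drop}
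\beta_j^2\,\nu\,p/b\le\xi^2,\qquad\text{where }\xi:=|Z|+Z^* .
\end{equation}
Since $2B_{i-1}/B_i\le\ell_{r-i}$, Lemma \ref{lem:order} gives $\E\xi^2\le(2+o(1))\ell_{r-i+1}$.

In stage $1$, $\nu$ is uniform on $\{1,\ldots,K\}$, so $\Prob(\nu\le t)\le t/K$ for all $t\ge0$. By \eqref{drop}, the expected loss on coordinate $j$ in this stage is at most
\[
\frac{b\,\E\xi^2}{pK}\le\frac{(1+o(1))\ell_r}{(1-2\varepsilon)n}.
\]
In a stage $2\le i<r$, it is at most
\[
\frac{b\,\E\xi^2}{p\nu}=O\Big(\frac{B_{i-1}\ell_{r-i+1}}{Bn}\Big)=O(1/n).
\]
Summing over $j$ and using $\ell_r\to\infty$, we find that the maximum risk is at most $(1+o(1))k\ell_r/((1-2\varepsilon)n)$. Letting $\varepsilon\to0$ completes the proof.

\section{Conclusion}

For covariate vectors of squared length at most $p$, we have determined how much feedback is worth in sparse regression with $k/p\to0$. When $n\gg k\log(p/k)$, two stages reduce the minimax risk to $\sigma^2k\log\log(p/k)/n$ asymptotically, and each further stage takes one more logarithm. Unrestricted feedback reduces it to $\kappa\sigma^2k/n$, and this already holds when $n\gg k\log\log(p/k)$. We do not claim that the last condition is necessary. For sample sizes below order $k\log(p/k)$, our search step relies on best subset selection, and we have not shown that it can be made computationally efficient.

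\appendix

\begin{center}
{\LARGE\bf Proofs of technical results}
\end{center}

\section{Preliminaries}

\begin{lemma}[Cube slicing \cite{Ball}]\label{lem:ball}
If $g$ is uniform on $[-1,1]^m$ and $u\in\R^m$ is a unit vector, then $g^Tu$ has a density bounded by $1/\sqrt2$.
\end{lemma}

\begin{lemma}[\cite{ChD}; see Proposition A.3 in \cite{HMT}]\label{lem:smin}
Let $G$ be an $m\times j$ matrix of independent standard normal variables, with $m\ge j\ge2$, and put $q=m-j+1$. Its smallest singular value satisfies
\[
\Prob\big(\sigma_{\min}(G)\le t\big)\le\frac1{\sqrt{2\pi q}}\Big(\frac{e\sqrt m\,t}{q}\Big)^q,\qquad t>0 .
\]
\end{lemma}

\begin{lemma}\label{lem:order}
If $Z^*$ is the $j$th largest absolute value among $N$ standard normal variables, then $\E(Z^*)^2\le2\log(2N/j)+2$.
\end{lemma}

\begin{proof}
Markov's inequality, applied to the number of variables whose square exceeds $t$, gives $\Prob((Z^*)^2>t)\le\min\{1,(2N/j)e^{-t/2}\}$. Now integrate over $t$.
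\end{proof}

\begin{lemma}\label{lem:invert}
Let $N\ge2k$ and $4k\le m\le4N$. There is a matrix $U\in\R^{m\times N}$, with rows of squared length at most $N$, that has the following property. For every $k$-sparse $v\in\R^N$ and every $w\in\R^m$, any minimizer $\hat v$ of $\|Uv+w-Uv'\|_2$ over $k$-sparse vectors $v'$ satisfies
\[
\|\hat v-v\|_2\le C\Big(\frac{eN}{2k}\Big)^{4k/m}\frac{\|w\|_2}{\sqrt m}.
\]
\end{lemma}

\begin{proof}
Let $G$ be an $m\times N$ standard Gaussian matrix, and let $\alpha:=(eN/(2k))^{-4k/m}$. We have $m-2k+1\ge m/2$. By Lemma \ref{lem:smin}, a given submatrix of $2k$ columns has smallest singular value at most $\alpha\sqrt m/(2e)$ with probability at most $\alpha^{m/2}/\sqrt{2\pi}$. There are at most $(eN/(2k))^{2k}=\alpha^{-m/2}$ such submatrices, so this happens for some submatrix with probability less than $1/2$.

By the Chernoff bound, some row of $G$ has squared length above $8N$ with probability at most $4N\cdot2^{N/2}e^{-2N}<1/2$. Fix a realization that avoids both events, and put $U=G/\sqrt8$.

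The residual of $\hat v$ is no longer than that of $v$, so $\|U(\hat v-v)\|_2\le2\|w\|_2$. The claim follows because $\hat v-v$ is $2k$-sparse.
\end{proof}

\section{Proof of Propositions \ref{prop:rule}--\ref{prop:search}}

\subsection{Proof of Proposition \ref{prop:rule}}\label{pf:rule}

We use two standard facts about a unit-variance Brownian motion started at $x>0$. With drift $-1/2$, its mean time to reach $0$ is $2x$. With drift $c\ge0$, it reaches $0$ with probability $e^{-2cx}$. Write $q(\theta):=\Prob(\tau<\infty)$.

\emph{Nonnegative case.} The gap $W_t-t/2+1$ starts at $1$ and has drift $\theta-1/2$. Thus $\E\tau=2$ when $\theta=0$. For $\theta\ge1/2$ we have $\theta^2q(\theta)=\theta^2e^{1-2\theta}\le1/e$. For $0\le\theta\le1/2$ we have $\theta^2q(\theta)\le1/4<1/e$.

\emph{Signed case.} Put $\lambda(s):=e^{-s^2/2}/4$. Differentiating \eqref{kappa} gives $f'(s)=-\lambda(s)d'(s)$, and hence
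\[
\big(d(s)f(s)\big)'=d'(s)\big(f(s)-\lambda(s)d(s)\big)=\lambda(s)d'(s)\big(2+4e^{s^2/2}\Phi(-s)-d(s)\big).
\]
The last factor decreases strictly from $4$ to $-\infty$. So the maximizer $s_*$ is unique, and
\begin{equation}\label{root}
d(s_*)=2+4e^{s_*^2/2}\Phi(-s_*)\le4,\qquad f(s_*)=\lambda(s_*)d(s_*).
\end{equation}

Write $s=s_*$. The wedge $\calW$ opens at time $s^2$. If $\theta=0$, the gap between the path and the nearer side of the wedge then starts at $|W_{s^2}|$ and has drift $-1/2$. Hence $\E\tau=s^2+2\E|sZ|=d(s)$.

By symmetry it remains to consider $\theta\ge0$. First let $\theta\ge1/2$. If $W_{s^2}<0$, the path later crosses zero and so enters $\calW$. If $W_{s^2}=w>0$, it enters $\calW$ with probability $e^{-(2\theta-1)w}$. Since $W_{s^2}\sim\calN(\theta s^2,s^2)$,
\[
q(\theta)=\Phi(-\theta s)+e^{(1-2\theta)s^2/2}\,\Phi((1-\theta)s).
\]
Let $M(x):=\Phi(-x)/\phi(x)$ be the Mills ratio. It is strictly decreasing on $\R$, and $M(x)<1/x$ for $x>0$. With $u:=M(\theta s)$ and $v:=M((\theta-1)s)$, a direct calculation gives
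\[
q(\theta)=\phi(\theta s)(u+v),\qquad -q'(\theta)=s\,\phi(\theta s)(2+sv).
\]
Because $su<1/\theta\le2$, and both $u$ and $v$ decrease in $\theta$,
\[
\Big(\frac{u+v}{2+sv}\Big)'=\frac{u'}{2+sv}+\frac{(2-su)\,v'}{(2+sv)^2}<0 .
\]
It follows that $-\theta q'(\theta)/q(\theta)$ is increasing on $[1/2,\infty)$.

At $\theta=1$ we have $q(1)=f(s)$. Using $M(0)=\sqrt{\pi/2}$ and \eqref{root}, we also have $-q'(1)=2\lambda(s)d(s)=2f(s)$. So $-\theta q'(\theta)/q(\theta)$ crosses the level $2$ at $\theta=1$. This means that $\theta^2q(\theta)$ attains its maximum over $[1/2,\infty)$ at $\theta=1$, where it equals $f$.

Finally, $q(1/2)=1$, so $f\ge1/4$. Hence $\theta^2q(\theta)\le1/4\le f$ for $0\le\theta\le1/2$ as well. \qed

\subsection{Proof of Proposition \ref{prop:value}}\label{pf:value}

Let $\psi(u):=(e^u-1-u)\ind\{u>0\}$. Its derivative is locally absolutely continuous, and $\psi''-\psi'=\ind\{u>0\}$ almost everywhere. If $(Y_t)$ is a unit-variance Brownian motion with drift $-1/2$ and a fixed starting point, It\^o's formula gives
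\begin{equation}\label{ito}
\E\psi(Y_h)=\psi(Y_0)+\frac12\int_0^h\Prob(Y_t>0)\,dt .
\end{equation}
We will also use the bounds $0<e^u-\psi(u)\le1+u_+$.

In both cases $\E\Lambda(w+\sqrt hZ,t+h)=\Lambda(w,t)$. We take $V:=\Lambda-\Gamma$ for a suitable function $\Gamma\ge0$. Then $V\le\Lambda$, and (ii) is equivalent to
\begin{equation}\label{gamma}
\E\Gamma(w+\sqrt hZ,t+h)\le\Gamma(w,t)+\lambda h .
\end{equation}

\emph{Nonnegative case.} Let $\lambda:=1/(2e)$ and $\Gamma(w,t):=2\lambda\psi(u)$, where $u=w-t/2+1$. Inequality \eqref{gamma} follows from \eqref{ito}. Also $V=2\lambda(e^u-\psi(u))$, which is nonnegative and at most $2+|w|$. Finally, $V(0,0)=2/e=f+\lambda d$.

\emph{Signed case.} Write $s=s_*$ and $\lambda:=e^{-s^2/2}/4$. For $t\ge s^2$, define
\[
\Gamma(w,t):=2\lambda\Big[\psi\Big(w-\frac{t-s^2}2\Big)+\psi\Big(-w-\frac{t-s^2}2\Big)\Big].
\]
At most one of the two arguments is positive. Hence \eqref{ito} gives \eqref{gamma} for $t\ge s^2$. For $t<s^2$, define
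\[
\Gamma(w,t):=\E\,\Gamma\big(w+\sqrt{s^2-t}\,Z,\,s^2\big)-\lambda(s^2-t).
\]
Then \eqref{gamma} holds with equality when $t+h\le s^2$. When $t<s^2<t+h$, it follows by splitting the increment at time $s^2$.

We must check that $\Gamma\ge0$ before time $s^2$. We have $\Gamma(w,s^2)=2\lambda\psi(|w|)\ge\lambda w^2$. Therefore, for $t<s^2$,
\[
\Gamma(w,t)\ge\lambda(w^2+s^2-t)-\lambda(s^2-t)\ge0 .
\]

With $u=|w|-(t-s^2)/2$, the function $V=\Lambda-\Gamma$ is given by
\[
V(w,t)=
\begin{cases}
\frac12e^{-|w|-t/2}+2\lambda\big(e^u-\psi(u)\big), & t\ge s^2,\\[3pt]
\lambda(s^2-t)+\E V\big(w+\sqrt{s^2-t}\,Z,\,s^2\big), & t<s^2 .
\end{cases}
\]
These formulas show that $0\le V(w,t)\le C(1+|w|)$. Since $\E e^{-s|Z|}=2e^{s^2/2}\Phi(-s)$, they also give
\[
V(0,0)=\lambda s^2+\Phi(-s)+2\lambda\big(1+s\sqrt{2/\pi}\big)=f(s)+\lambda d(s).
\]
This is (iii). \qed

\subsection{Proof of Proposition \ref{prop:search}}\label{pf:search}

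\emph{Part (i).} Apply Lemma \ref{lem:invert} with $N=a$ and $m=4k\lceil\log(ea/(2k))\rceil$. Then $4k\le m\le4N$ and $(eN/(2k))^{4k/m}\le e$. Regard $\beta_A$ as a vector in $\R^N$ by padding it with zeros.

Restrict each row of $U$ to $A$ and multiply it by $\sqrt{p/a}$. The resulting covariate vector obeys \eqref{budget}. Use it $t=\lfloor n'/m\rfloor$ times. After averaging and rescaling, we observe $U\beta_A+w$, where $w\sim\calN(0,\frac a{pt}I_m)$. Let $\tilde\beta$ be the restriction to $A$ of the minimizer in Lemma \ref{lem:invert}. Its risk is at most $Ca/(pt)\le Cam/(pn')$, which is the claimed bound.

\emph{Part (ii).} The next lemma shrinks a candidate set by a factor $D$. The number of observations does not depend on $D$, and the loss is only polynomial in $D$.

\begin{lemma}\label{lem:shrink}
Let $t\ge1$, $b\ge2$ and $D\ge2$ be integers with $D$ dividing $b$, and let $A\subseteq[p]$ satisfy $|A|\le2kb$. With $45kt$ observations one can select $A'\subseteq A$ such that $|A'|\le2kb/D$ and
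\[
\sup_{\beta\in\Theta_k}\E_\beta\|\beta_{A\setminus A'}\|_2^2\le C\omega^2D^2,\qquad\text{where }\ \omega^2:=\frac{2kb}{pt}.
\]
\end{lemma}

\begin{proof}
Split $A$ into $N:=2kD$ cells $A_1,\ldots,A_N$, possibly empty, each of size at most $b/D$. Draw $g$ uniformly from $[-1,1]^A$, and put $v_c:=\sum_{j\in A_c}g_j\beta_j$. The vector $v\in\R^N$ is $k$-sparse.

For $u\in\R^N$ with $\|u\|_2^2\le N$, consider the covariate vector whose $j$th entry is $\sqrt{p/(2kb)}\,u_cg_j$ for $j\in A_c$, and which vanishes outside $A$. Its squared length is at most $\frac p{2kb}\cdot\frac bD\cdot N=p$. Using it $t$ times and averaging yields $u^Tv$ plus an independent $\calN(0,\omega^2)$ error. We call this a query at $u$.

First query the rows of the matrix in Lemma \ref{lem:invert}, with $m=8k$. The resulting estimate satisfies
\begin{equation}\label{pilot}
\E\|\hat v-v\|_2^4\le C\omega^4D^2 .
\end{equation}
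Next query $k$ independent uniform vectors $\eta_1,\ldots,\eta_k\in\{-1,1\}^N$. Write the answers as $y_i'=\eta_i^Tv+\omega z_i'$, and put
\[
\tilde v:=\hat v+\frac1k\sum_{i=1}^k\eta_i\,(y_i'-\eta_i^T\hat v).
\]
For each cell $c$,
\[
\tilde v_c-v_c=\frac1k\sum_{i=1}^k\eta_{ic}\Big(\sum_{c'\ne c}\eta_{ic'}(v_{c'}-\hat v_{c'})+\omega z_i'\Big).
\]
Given $g$, $\hat v$ and $(\eta_{ic})_{i\le k}$, this is a weighted sum of independent random signs and normal variables. Its variance is at most $(\|\hat v-v\|_2^2+\omega^2)/k$, and its fourth moment is at most three times its squared variance. By \eqref{pilot},
\begin{equation}\label{cell}
\E(\tilde v_c-v_c)^4\le C\omega^4D^2/k^2 .
\end{equation}

Carry out this construction five times independently, with the same cells. This takes $5\cdot9k\cdot t$ observations. Let $\mathbf v_c,\tilde{\mathbf v}_c\in\R^5$ collect the five values of $v_c$ and of $\tilde v_c$. Let $A'$ be the union of the $2k$ cells with the largest $\|\tilde{\mathbf v}_c\|_2$. Then $|A'|\le2kb/D$.

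Put
\[
\zeta_c:=\|\tilde{\mathbf v}_c-\mathbf v_c\|_2,\qquad \zeta:=\Big(\frac1k\sum_{c=1}^N\zeta_c^4\Big)^{1/4}.
\]
By \eqref{cell} and $N/k=2D$, we have $\E(\zeta_c+\zeta)^4\le C\omega^4D^3/k^2$. At least $k$ of the kept cells contain no nonzero coefficient. For each such cell $c'$ we have $\|\tilde{\mathbf v}_{c'}\|_2=\zeta_{c'}$. So a discarded cell $c$ satisfies $\|\tilde{\mathbf v}_c\|_2\le\zeta$, and hence $\|\mathbf v_c\|_2\le\zeta_c+\zeta$.

Now fix a cell with $\beta_{A_c}\ne0$. By Lemma \ref{lem:ball}, the vector $\mathbf u_c:=\mathbf v_c/\|\beta_{A_c}\|_2$ has a density on $\R^5$ bounded by $1$. Since $\|x\|_2^{-4}$ is integrable near the origin of $\R^5$, we get $\E\|\mathbf u_c\|_2^{-4}\le C$. By the Cauchy--Schwarz inequality,
\[
\|\beta_{A_c}\|_2^2\,\Prob(c\text{ is discarded})\le\E\frac{(\zeta_c+\zeta)^2}{\|\mathbf u_c\|_2^2}\le\frac{C\omega^2D^{3/2}}k .
\]
There are at most $k$ such cells, and summing over them proves the lemma.
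\end{proof}

We now iterate Lemma \ref{lem:shrink}. Let $L\ge0$ be the smallest integer with $2k\cdot2^L\ge a$. Then $2k\cdot2^L\le2a$, and so $L\le\log_2(p/k)$. If $L=0$, take $S=A$. Otherwise define
\[
L_0:=0,\qquad L_{i+1}:=\min\{L,\ L_i+1+\lfloor L_i/4\rfloor\},
\]
and let $I$ be the first index with $L_I=L$. We have $L_1=1$, and $L_{i+1}\ge5L_i/4$ until the value $L$ is reached. Hence $I\le C\log\log(p/k)$. Also $L_i\ge i$ for $i<I$.

Put $\bar t:=n'/(630k)$. In round $i=0,\ldots,I-1$, apply Lemma \ref{lem:shrink} to the current set with
\[
b_i:=2^{L-L_i},\qquad D_i:=2^{L_{i+1}-L_i}\le2\cdot2^{L_i/4},\qquad t_i:=\lceil2^{-i/4}\,\bar t\,\rceil .
\]
The final set $S$ has at most $2k$ elements. The number of observations is at most
\[
45k(7\bar t+I)=n'/2+45kI\le n',
\]
provided the constant in the hypothesis is large enough. Applying the lemma conditionally on the earlier rounds gives
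\[
\E\|\beta_{A\setminus S}\|_2^2\le C\sum_{i<I}\frac{2kb_i}{pt_i}D_i^2\le\frac{Ca}{p\bar t}\sum_{i<I}2^{-L_i/2}\,2^{i/4}\le C\,\frac ap\cdot\frac k{n'} .
\]

Finally, suppose that $n'\ge Ck\log(p/k)$. We may then take $L_i=i$ and $I=L$, so that $D_i=2$ in every round, and the last two displays still hold. For $D=2$ we have $N=4k$, and the matrix from Lemma \ref{lem:invert} may be replaced by $\sqrt N\,I_N$. The minimizer $\hat v$ is then obtained by dividing the answers by $\sqrt N$ and keeping the $k$ entries of largest absolute value. If $w$ is the vector of query errors, then $\|\hat v-v\|_2\le2\|w\|_2/\sqrt N$, so \eqref{pilot} remains valid. All remaining operations are matrix--vector products and sorting. \qed

\end{document}
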